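# A Master Theorem for Alternating Automata: Double Exponential Determinization for Every Muller Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one determinization procedure for alternating automata on infinite words with any Muller condition. If the automaton has $n$ states and the Zielonka tree of its condition has height $h$ and $\ell$ leaves, the result is a deterministic parity automaton with $2^{O(D\log D)}$ states, where $D=\ell(h+1)^n$. The same bound holds for two-way automata. For Muller conditions on the states this is $2^{2^{O(n\log n)}}$, where the standard constructions are triple exponential. For parity conditions with $2\le d\le n$ priorities it is $2^{2^{O(n\log d)}}$. Both bounds are optimal up to the constant in the top exponent, and for every fixed condition with $h\ge2$ the base $h+1$ is exact. The procedure follows from a Master Theorem in the spirit of the one proved for LTL by Esparza, Křetínský and Sickert.

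## 1 Introduction

Synthesis and probabilistic verification often require a specification to be turned into a deterministic $\omega$-automaton. The usual method has two steps: build a nondeterministic automaton, then apply Safra's construction [20]. Esparza, Křetínský and Sickert [9] showed that LTL does not need this detour. Their Master Theorem reduces the truth of a formula to finite advice about the limit behaviour of the word, together with simple checks of that advice. The method has since been applied to very weak alternating automata [22] and to LTL with past [1]. It relies on the subformula order, which keeps the checks from being circular.

General alternating automata have no such order. They are the natural model for more expressive logics, such as the linear-time $\mu$-calculus, and they are still determinized in two steps. The first step is costly. For Büchi conditions it produces $3^n$ states [17], but already for coBüchi conditions it can require $2^{\Omega(n\log n)}$ states [16]. For parity and Rabin conditions one guesses a positional strategy and complements an automaton that searches for a losing play [3, 18]. Streett conditions are handled by duality. For Muller conditions one first adds an exponential memory [11], which makes the whole translation triple exponential.

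We prove a Master Theorem for all these automata and use it to determinize them directly. The table gives the top exponent $E$ in the worst-case number $2^{2^E}$ of deterministic states, for $n$ states and acceptance defined on states. The middle column lists the best earlier upper bounds known to us. The last column is both an upper and a lower bound.

| Condition | Two steps (one-way automata) | This paper (one-way or two-way) |
|---|---|---|
| Parity, $3\le d\le n$ priorities | $O(n\log n)$ | $(1+o(1))\,n\log(d+1)$ |
| Rabin or Streett, $k\le n$ pairs | $O(n\log n+nk\log k)$ | $\Theta(n\log(k+1))$ |
| Muller | exponential in $n$ | $\Theta(n\log n)$ |

**One Exponential Less.** Alternating Muller automata have deterministic equivalents of double exponential size. We also show that their nondeterministic equivalents can be double exponential, so no improvement of the first step alone gives this bound.

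**Exact Growth Rate.** Fix any Muller condition whose Zielonka tree has height $h\ge2$. The logarithm of the worst-case number of deterministic states is $(h+1)^n$, up to factors polynomial in $n$. For example, the base is $3$ for generalized Büchi conditions with any fixed number of sets. The lower bound uses six letters.

**Two-Way Automata.** Moves to the left change only the constant in the bound $2^{O(D\log D)}$.

**A Single Construction.** For every condition, a state of the deterministic automaton for a one-way input is a list of equivalence relations together with one set. A transition takes preimages and deletes duplicates.

**Structure of the Paper.** Section 2 fixes notation. Section 3 defines a many-valued version of the "after" function of [9]. Section 4 proves the Master Theorem. Sections 5 and 6 derive the translations for one-way and two-way automata. Section 7 proves the lower bounds, and Section 8 discusses related work.

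## 2 Preliminaries

Logarithms are binary. The letters of an $\omega$-word $w$ are $w[0],w[1],\dots$

### 2.1 Games and Automata

There are two players, Eve and Adam. A *Muller condition* over a finite set $C$ of colours is a family $\mathcal F\subseteq 2^C$. A set of colours is *owned* by Eve if it is in $\mathcal F$, and by Adam otherwise.

An *arena* consists of a countable set $V$ of positions and a finite positive Boolean formula $\delta(v)$ for each $v\in V$. The leaves of the formulas are called *outcomes*. An outcome is $\mathbf{tt}$, $\mathbf{ff}$, or an *atom* $(v',c)$ with $v'\in V$ and $c\subseteq C$.

At position $v$, Eve resolves the disjunctions of $\delta(v)$ and Adam the conjunctions. Eve wins at $\mathbf{tt}$ and Adam wins at $\mathbf{ff}$. At an atom $(v',c)$ the colours in $c$ are emitted and the play continues from $v'$. An infinite play is won by the owner of the set of colours emitted infinitely often. Since finite prefixes do not affect the winner, a winning strategy never leaves the winning region of its player. All games in this paper are Borel, and so determined [14].

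An *alternating automaton* $\mathcal A=(Q,q_0,\delta,\mathcal F)$ has, for every state $q$ and letter $a$, a formula $\delta(q,a)$ with atoms in $Q\times2^C$. A word $w$ defines an arena on $Q\times\mathbb N$. The formula at $(q,j)$ is $\delta(q,w[j])$, with atoms leading to *column* $j+1$, that is, to $Q\times\{j+1\}$. The word is accepted if Eve wins from $(q_0,0)$. Exchanging the roles of the players gives the *dual* automaton, which accepts the complement.

The automaton has *colours on states* if the colour set of an atom depends only on its target state. A Muller condition on the states is the special case with $C=Q$ and atoms $(q,\{q\})$.

A *deterministic parity automaton* (DPA) has priorities on its transitions and accepts if the least priority seen infinitely often is even.

### 2.2 Zielonka Trees

The *Zielonka tree* of $\mathcal F$ [7, 26] has nodes labelled by sets of colours. A node is owned by the owner of its label. The root $\rho$ has label $C$. The children of a node $t$ are labelled by the maximal subsets of $\mathit{lab}(t)$ that the other player owns. The *height* $h$ is the largest number of nodes on a path from the root, and $\ell$ is the number of leaves.

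- A parity condition has colours $0,\dots,d-1$, and Eve owns a set if its maximum is even, where $\max\emptyset=0$. Here $h=d$ and $\ell=1$.
- For a generalized Büchi condition with $k\geq 1$ sets, $h=2$ and $\ell=k$.
- For a Rabin or Streett condition with $k$ pairs, $h=2k+1$ and $\ell=k!$. A path removes the pairs in some order, one colour at a time.
- For any condition with $k$ colours, $h\le k+1$ and $\ell\le k!$. The second bound follows by induction: the labels $c$ of the children of the root form an antichain, so $\sum_c|c|!\le k!$ by the LYM inequality.

Throughout, $n=|Q|$ and $D=\ell(h+1)^n$.

## 3 A Many-Valued "after" Function

The "after" function of [9] unfolds a formula along a finite word. It treats until and weak until alike, because two truth values cannot record progress towards acceptance. We use the nodes of the Zielonka tree as truth values.

Add a new element $\star$ as the parent of $\rho$, owned by the player who does not own $\rho$. A *value* is a node or $\star$. Every value counts as its own ancestor. A *branch* is a path from $\star$ to a leaf. We order each branch by listing first Adam's values from the top down, and then Eve's values from the bottom up. The two ends of this order are $\star$ and $\rho$.

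For a value $u$, a node $t$ and a set $c\subseteq C$ we define:

- the *truncation* $u|t$, the deepest common ancestor of $u$ and $t$;
- the value $u\cdot c$, the deepest ancestor of $u$ whose label contains $c$, with $\star\cdot c=\star$.

Labels shrink along a branch, so
$$(u\cdot c)\cdot c'=u\cdot(c\cup c')\qquad\text{and}\qquad(u\cdot c)|t=(u|t)\cdot c.$$
On a given branch, each of the maps $u\mapsto u|t$ and $u\mapsto u\cdot c$ replaces all values below some node by that node. A node and the values below it form an interval of the order. So both maps preserve the order, and both fix $\star$ and $\rho$.

**Definition 1.** A *valuation* of a set $V$ is a map $x$ from $V$ to the values of a single branch. The value $[\![\varphi]\!]_x$ of a formula is computed in the order of that branch. An atom $(v,c)$ has value $x(v)\cdot c$. The constants $\mathbf{tt}$ and $\mathbf{ff}$ are the greatest and the least value, $\vee$ is maximum, and $\wedge$ is minimum.

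The result does not depend on which branch containing the image of $x$ is used. Truncation acts on valuations pointwise.

**Lemma 2.** *Let $\varphi$ be a formula and $x$ a valuation.*

1. *A player can force an outcome of $\varphi$ whose value they own iff they own $[\![\varphi]\!]_x$.*
2. *$[\![\varphi]\!]_{x|t}=[\![\varphi]\!]_x|t$ for every node $t$.*

*Proof.* Order-preserving maps between chains commute with maximum and minimum. For (1), use the map sending Adam's values to false and Eve's to true. For (2), use truncation and the second identity above. ∎

Let $P$ be the set of valuations of $Q$, so $|P|\le D$. For a letter $a$ define $f_a\colon P\to P$ by
$$f_a(x)(q)=[\![\delta(q,a)]\!]_x .$$
This gives the values before reading $a$ in terms of the values after it. For a word $w$ and $i\le j$, let $f_{ij}=f_{w[i]}\circ\dots\circ f_{w[j-1]}$, where $f_{ii}$ is the identity. By Lemma 2, all these maps commute with truncation.

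**Example 3.** A Büchi condition has one colour. Eve owns the root $\rho$, and Adam owns its only child $\lambda$, labelled $\emptyset$. The order is $\star<\lambda<\rho$. The formulas $a\mathbf Ub$ and $a\mathbf Wb$ have automata with one state, which loops on the letter $\{a\}$. The loop is coloured only for $a\mathbf Wb$. So $f_{\{a\}}$ is the identity for $a\mathbf Ub$, while for $a\mathbf Wb$ it sends $\lambda$ to $\rho$. △

## 4 The Master Theorem

Continue Example 3 on the word $\{a\}^\omega$, and consider the sequences with $x_i=f_{\{a\}}(x_{i+1})$ for all $i$. For both formulas, $\star^\omega$ and $\rho^\omega$ are such sequences. We read $\rho^\omega$ as Eve's claim that the formula always holds. For $a\mathbf Ub$ there is a third sequence, $\lambda^\omega$. We read it as Adam's objection that Eve's claim makes no progress. The formula holds exactly when this objection does not exist.

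In general an objection can itself be objected to, once for each level of the tree. Sections 4.1 and 4.2 show that this exchange decides the winner in every arena. Section 4.3 shows that on a word there are at most $D$ claims and objections altogether.

### 4.1 Solutions and refutations

A *solution* of an arena is a valuation $x$ of its positions with $x(v)=[\![\delta(v)]\!]_x$ for all $v$. By Lemma 2, the set $\mathit{Sol}$ of solutions is closed under truncation.

For a valuation $x$, let $\mathit{tip}(x)$ be the node $t$ of least depth with $x|t=x$. This is the deepest value of $x$, or $\rho$ if $x$ is constantly $\star$.

**Definition 4.** Let $X$ be a set of valuations closed under truncation, and let $x,y\in X$.

- $y$ *refutes* $x$ if $\mathit{tip}(y)$ is a child of $\mathit{tip}(x)$ and $y|\mathit{tip}(x)=x$.
- $x$ is *sound* in $X$ if no sound element of $X$ refutes it.
- $x$ is a *witness* of $X$ if it is sound and $\mathit{tip}(x)=\rho$.

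Soundness is well defined by induction from the leaves of the tree. The three notions mention only truncations, so they are preserved by every bijection that commutes with truncation.

### 4.2 Sound solutions and winning

Let $x$ be a solution with tip $t$, and let $U=x^{-1}(t)$. The game $G(x)$ starts in $U$ and is played in the arena, with one change. It continues only at atoms whose value under $x$ is $t$. These are the atoms $(v,c)$ with $v\in U$ and $c\subseteq\mathit{lab}(t)$. At any other outcome the game stops, and the owner of the value of that outcome wins.

**Lemma 5.** *A solution $x$ with tip $t$ is sound in $\mathit{Sol}$ iff the owner of $t$ wins $G(x)$ from every position of $U$.*

*Proof.* We use induction from the leaves. Call the owner of $t$ the proponent, and the other player the opponent.

(⇐) Suppose that a sound solution $y$ with tip $s$ refutes $x$. Choose $v$ with $y(v)=s$. Then $v\in U$, and by induction the opponent wins $G(y)$ from $v$.

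An outcome with $y$-value $s$ is an atom with $x$-value $t$, so $G(x)$ continues whenever $G(y)$ does. If $G(y)$ stops and the opponent wins, then the $y$-value of the outcome is a proper ancestor of $t$, and its $x$-value is the same. So the opponent's strategy also wins $G(x)$ from $v$.

(⇒) Suppose that $x$ is sound. For a child $s$ of $t$, let $G_s$ be $G(x)$ with one more rule. At an atom $(v,c)$ of value $t$ with $c\not\subseteq\mathit{lab}(s)$, the game stops and the proponent wins. Let $W_s\subseteq U$ be the opponent's winning region in $G_s$.

**Claim 1:** $W_s=\emptyset$ for every child $s$.

Assume otherwise. Let $y$ equal $s$ on $W_s$ and agree with $x$ elsewhere. Then $y$ has tip $s$, and $y|t=x$.

We check that $y$ is a solution. By Lemma 2(2), $[\![\delta(v)]\!]_y|t=x(v)$. For $v\notin U$ this gives $[\![\delta(v)]\!]_y=y(v)$. For $v\in U$ it gives $[\![\delta(v)]\!]_y\in\{t,s\}$, and by Lemma 2(1) the value is $s$ iff the opponent can force an outcome whose $y$-value they own. Such outcomes are of two kinds:

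- those at which $G_s$ stops and the opponent wins;
- the atoms $(v',c)$ with $v'\in W_s$ and $c\subseteq\mathit{lab}(s)$.

The opponent can force one of these iff $v\in W_s$. So $y$ is a solution.

A winning strategy of the opponent in $G_s$ meets only outcomes of these two kinds. It therefore wins $G(y)$ from every position of $W_s$. By induction $y$ is sound. Since $y$ refutes $x$, this is a contradiction.

**Claim 2:** The proponent wins $G(x)$ from every position of $U$.

Suppose first that $t$ is a leaf. Since $x$ is a solution, Lemma 2(1) lets the proponent always force an outcome whose value they own. This wins all finite plays. It wins all infinite plays too, because the proponent owns every subset of $\mathit{lab}(t)$.

Otherwise the proponent cycles through the children of $t$. For the current child $s$, they follow a winning strategy of $G_s$, which exists by Claim 1 and determinacy. When the extra rule of $G_s$ applies, they switch to the next child.

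A play with finitely many switches is won by the last strategy used. In a play with infinitely many switches, the set of colours emitted infinitely often is contained in $\mathit{lab}(t)$ but not in the label of any child. The proponent owns every such set. ∎

**Proposition 6.** *In every arena, the owner of $\rho$ wins from $v$ iff some witness $x$ of $\mathit{Sol}$ has $x(v)=\rho$.*

*Proof.* Given such an $x$, the owner of $\rho$ wins $G(x)$ from $v$ by Lemma 5. The winning strategy never meets an outcome of value $\star$, so it also wins the original game.

Conversely, let $x$ be $\rho$ on the winning region of the owner of $\rho$, and $\star$ elsewhere. This is a solution by Lemma 2(1). Winning strategies stay in the winning region, so they win $G(x)$. By Lemma 5, $x$ is sound. ∎

### 4.3 Separation points

Now fix $\mathcal A$ and a word $w$. The solutions of their arena are exactly the sequences $x_0,x_1,\dots$ in $P$ with
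$$x_i=f_{w[i]}(x_{i+1})\quad\text{for all }i.$$
Indeed, in such a sequence $\mathit{tip}(x_i)$ is an ancestor of $\mathit{tip}(x_{i+1})$, so all its values lie on one branch.

Let $X_i=\{x_i\mid x\in\mathit{Sol}\}$. We call $i$ a *separation point* if the map $x\mapsto x_i$ is injective on $\mathit{Sol}$.

**Lemma 7.**

1. *$X_i\subseteq\operatorname{Im}f_{ij}$ for all $j\ge i$, with equality for all sufficiently large $j$.*
2. *There are at most $D$ solutions, and every sufficiently large $i$ is a separation point.*

*Proof.* (1) The inclusion holds because $x_i=f_{ij}(x_j)$. The finite sets $\operatorname{Im}f_{ij}$ decrease with $j$, so they become constant. By König's lemma, an element of all of them starts an infinite sequence satisfying the equations from column $i$ on. The equations then determine the earlier columns.

(2) Two solutions that agree in one column agree in all earlier columns. So two distinct solutions differ in all sufficiently late columns. Any finite set of solutions is therefore separated by all late columns, and has at most $|P|$ elements. ∎

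### 4.4 Combining the lemmas

Dualizing an automaton only exchanges the owners in its Zielonka tree. So it suffices to treat the case in which Eve owns the root.

**Theorem 8 (Master Theorem).** *Let $\mathcal A$ be an alternating automaton in which Eve owns $\rho$. For every word $w$ there are a set $X\subseteq P$ and an index $i$ such that*
$$\begin{aligned}(1)\quad&\forall j\ge i.\ \ X\subseteq\operatorname{Im}f_{ij},\\(2)\quad&\forall k\ \exists j\ge k.\ \ |\operatorname{Im}f_{kj}|\le|X|.\end{aligned}$$
*For every such pair, $X$ is closed under truncation, and $\mathcal A$ accepts $w$ iff*
$$(3)\quad\text{some witness $x$ of $X$ satisfies } f_{0i}(x)(q_0)=\rho .$$

The set $X$ plays the part of the advice in [9]. Condition (1) is a safety property of the suffix starting at $i$. Condition (2) asks that a property of finite infixes recurs forever. Condition (3) depends only on the advice and a finite prefix.

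*Proof.* By Lemma 7, condition (1) says that $X\subseteq X_i$, and condition (2) says that $|\mathit{Sol}|\le|X|$. Since $|X_i|\le|\mathit{Sol}|$, both hold iff $X=X_i$ and $i$ is a separation point. Such pairs exist.

For such a pair, $x\mapsto x_i$ is a bijection from $\mathit{Sol}$ to $X$ that commutes with truncation. It therefore matches the witnesses of the two sets. As $x_0=f_{0i}(x_i)$, condition (3) says that some witness of $\mathit{Sol}$ has value $\rho$ at $(q_0,0)$. Now apply Proposition 6. ∎

## 5 Constructing DPAs for Alternating Automata

A deterministic automaton has to follow many candidates for $i$ at once. It does not need to store the map $f_{ij}$ for each of them. The kernels
$$K_{ij}=\{(x,y)\in P^2\mid f_{ij}(x)=f_{ij}(y)\}$$
suffice, and they form a chain $K_{0j}\supseteq K_{1j}\supseteq\dots\supseteq K_{jj}$.

**Theorem 9.** *Every alternating automaton has an equivalent DPA with at most $2^DD^{2D}$ states and $2D$ priorities. A transition of the DPA depends on the letter $a$ only through $f_a$.*

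*Proof.* A DPA is complemented by adding $1$ to all priorities, so we may assume that Eve owns $\rho$.

**States.** After $j$ letters, the state consists of the list $E_1\supsetneq\dots\supsetneq E_m$ of the distinct relations among $K_{0j},\dots,K_{jj}$, and of the set
$$B=\{x\in P\mid f_{0j}(x)(q_0)=\rho\}.$$
Here $E_m$ is the identity and $m\le D$.

**Verdicts.** Let $E=K_{ij}$. Since $f_{ij}$ commutes with truncation, truncations act on the quotient $P/E$, and we can apply Definition 4 to it. Call $(E,B)$ *positive* if some witness of $P/E$ is a class contained in $B$. This depends only on $E$ and $B$.

The map $f_{ij}$ induces a bijection from $P/E$ to $\operatorname{Im}f_{ij}$ that commutes with truncation, and $f_{0j}=f_{0i}\circ f_{ij}$. So $(E,B)$ is positive iff condition (3) holds for $i$ and $X=\operatorname{Im}f_{ij}$.

**Transitions.** On a letter $a$, compute
$$B'=f_a^{-1}(B),\qquad E'_r=\{(x,y)\mid(f_a(x),f_a(y))\in E_r\}\quad(1\le r\le m),$$
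and let $E'_{m+1}$ be the identity. The next state consists of $B'$ and the list $E'_1,\dots,E'_{m+1}$ with duplicates removed.

The *merge index* of the transition is the least $r$ with $E'_r=E'_{r+1}$. The priority is $2r$ if $(E'_r,B')$ is positive, and $2r-1$ otherwise. A transition without a merge has priority $2D$.

**Correctness.** A transition without a merge lengthens the list, so there are infinitely many merges. Let $r$ be the least merge index that occurs infinitely often.

Write $\mathit{pos}(i,j)$ for the place of $K_{ij}$ in the list after $j$ letters. It never increases with $j$. It decreases exactly when the merge index is smaller than its current value.

From some time on, no merge index is below $r$. So there is an $i$ with $\mathit{pos}(i,j)=r$ for all large $j$. Let $k\ge i$. For large $j$ we have $\mathit{pos}(k,j)\ge r$, and this place decreases at each merge with index $r$ until it equals $r$. Hence $K_{kj}=K_{ij}$ for all large $j$. By Lemma 7,
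$$|\operatorname{Im}f_{kj}|=|\operatorname{Im}f_{ij}|=|X_i|\quad\text{for all large }j.$$
For $k<i$ we always have $|\operatorname{Im}f_{kj}|\le|\operatorname{Im}f_{ij}|$. So the pair $(X_i,i)$ satisfies conditions (1) and (2).

For large $j$ we have $\operatorname{Im}f_{ij}=X_i$. By the Master Theorem, all late merges with index $r$ have priority $2r$ if $\mathcal A$ accepts $w$, and $2r-1$ otherwise. This is the least priority seen infinitely often.

**Size.** Given a list, order $P$ so that all classes of all its relations are intervals. For each two neighbours in this order, record how many relations of the list contain them. These data determine the list. So there are at most $D!\cdot D^D$ lists, and at most $2^D$ sets $B$. ∎

The standard conversions turn this DPA into a deterministic Rabin or a limit-deterministic Büchi automaton, multiplying its size by a polynomial in $D$.

## 6 Constructing DPAs for Two-Way Automata

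In a *two-way* automaton, every atom also carries a move $-1$, $0$ or $+1$. A move to the left of column $0$ counts as $\mathbf{ff}$. A left endmarker can be treated as an ordinary first letter.

We summarize the excursions to the left and obtain a one-way automaton. The summaries themselves are too numerous to store. We show that it suffices to store the maps they induce on $P$.

**Summaries.** Fix $w$. Let $H(q,j)$ be the game from $(q,j)$, interrupted when it first enters column $j+1$. If it does so in state $q'$, after emitting altogether the set $c$ of colours, its result is the atom $(q',c)$. Plays that are never interrupted have their usual winner.

A player *forces* a set $Z$ of atoms if they can ensure that the play is won by them or has its result in $Z$. Define
$$\sigma_j(q)=\bigvee_{\text{Eve forces }Z\text{ in }H(q,j)}\ \bigwedge_{z\in Z}z,\qquad\sigma_{-1}(q)=\mathbf{ff}.$$
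Eve forces the same sets in the formula $\sigma_j(q)$ as in $H(q,j)$. By determinacy, so does Adam.

Consequently, a strategy in a game containing the formulas $\sigma_j(q)$ can be simulated when these are replaced by the subgames $H(q,j)$. At the start of each subgame, the player forces the set of atoms that the strategy allows. Each resulting play is either won by that player inside a subgame, or contracts to a play of the original strategy. Contraction preserves the set of emitted colours and the set of colours emitted infinitely often.

In particular, $w$ is accepted iff Eve wins from $(q_0,0)$ in the one-way arena that has the formula $\sigma_j(q)$ at $(q,j)$. Define $g_j\colon P\to P$ by $g_j(x)(q)=[\![\sigma_j(q)]\!]_x$.

**Lemma 10.** *The map $g_j$ is determined by $g_{j-1}$ and $w[j]$.*

*Proof.* Consider the game on the two columns $j-1$ and $j$, with the formulas $\sigma_{j-1}(q)$ in the first and $\delta(q,w[j])$ in the second. Given $x\in P$, assign payoffs as follows. A play that enters column $j+1$ in state $q'$, having emitted altogether the colours $c$, ends with payoff $x(q')\cdot c$. Any other play gets the value of $\mathbf{tt}$ or $\mathbf{ff}$, according to its winner. Eve maximizes the payoff and Adam minimizes it.

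By determinacy, every position $v$ has a game value $y_x(v)$. By the simulation above, $g_j(x)(q)=y_x(q,j)$. We show by induction on the depth of $s=\mathit{tip}(x)$ that $y_x$ is determined by $x$, $g_{j-1}$ and $w[j]$.

Let $p$ be the parent of $s$. If $s=\rho$, let $y'$ be constantly $\star$. Otherwise let $y'=y_{x|p}$, which is known by induction and equals $y_x|p$ because truncation preserves the order. Put $U=y'^{-1}(p)$. Outside $U$ we have $y_x=y'$. Inside $U$ the value of $y_x$ is $p$ or $s$, so we only need to find its owner.

**Step 1: An arena that decides the owner.** Build an arena $\mathcal G$ on $U$ from the formulas of the two columns. Keep the constants, and keep the atoms $(v,c)$ with $v\in U$ and $c\subseteq\mathit{lab}(s)$. Replace every other atom by $\mathbf{tt}$ or $\mathbf{ff}$, according to whether Eve or Adam owns the following value:

- $x(q')\cdot c$, for an atom leading to state $q'$ of column $j+1$ with colours $c$;
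- $y'(v)\cdot c$, for an atom $(v,c)$ within the two columns.

Colours in $\mathit{lab}(s)$ have no effect on payoffs of the form $x(q')\cdot c$. So, when a play first meets a replaced atom, the game value of the rest of the play is $x(q')\cdot c$ in the first case and $y_x(v)\cdot c$ in the second. The latter equals $y'(v)\cdot c$, because $v\notin U$ or $c\not\subseteq\mathit{lab}(s)$. Hence the owner of $y_x(v)$ is the winner of $\mathcal G$ from $v$.

**Step 2: The solutions of $\mathcal G$ are known.** The arena $\mathcal G$ uses only colours in $\mathit{lab}(s)$. The Zielonka tree for these colours is the subtree at $s$, with $p$ in the role of $\star$. Let $z$ be a valuation of $U$ for this tree. Extend it to a valuation $\bar z$ for the full tree, using $y'$ outside $U$ and $x$ in column $j+1$.

On a branch containing $s$ and the image of $\bar z$, the value $p$ and the values below it form an interval with ends $p$ and $s$. Let $\kappa$ fix this interval and send every other value to the end that has the same owner. Then $\kappa$ preserves the order.

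The map $\kappa$ sends the $\bar z$-value of every original outcome to the $z$-value of the corresponding outcome of $\mathcal G$. For constants and kept atoms this is immediate. For a replaced atom, the $\bar z$-value is the value listed in Step 1. So the value of a formula of $\mathcal G$ under $z$ is obtained by applying $\kappa$ to the value of the original formula under $\bar z$.

In column $j$, that original value is determined by $w[j]$ and $\bar z$. In column $j-1$, it is obtained by applying $g_{j-1}$ to column $j$ of $\bar z$. So the set of solutions of $\mathcal G$ is determined by $x$, $g_{j-1}$ and $w[j]$. By Proposition 6, so are its winning regions. ∎

**Theorem 11.** *Every two-way alternating automaton has an equivalent DPA with at most $2^DD^{3D}$ states and $2D$ priorities.*

*Proof.* View the tuples $(\sigma_j(q))_{q\in Q}$ as the letters of a one-way automaton, and apply Theorem 9. The resulting DPA needs only the maps $g_j$. By Lemma 10, these are computed from $w$ by a deterministic automaton that stores one map $P\to P$, and so has at most $D^D$ states. Take the product of the two automata. ∎

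Formulas of the linear-time $\mu$-calculus with past translate into two-way alternating parity automata with linearly many states [23]. So a formula of length $n$ and alternation depth $d\ge1$ has a DPA with $2^{2^{O(n\log(d+1))}}$ states.

## 7 Lower Bounds

In this section the target automata may use any acceptance condition that depends only on the set of transitions taken infinitely often. Such an automaton is *limit-deterministic* if every accepting run enters a fixed set of states that is closed under transitions and on which the automaton is deterministic and complete.

### 7.1 The base $h+1$ is necessary

**Theorem 12.** *Let $\mathcal F$ be a Muller condition. Choose $d\ge2$ consecutive nodes on a branch of its Zielonka tree, and let $m\ge1$. There is a one-way alternating automaton with condition $\mathcal F$, colours on states, six letters and $m+d+1$ states, such that every equivalent deterministic automaton has at least $2^N-1$ states, where*
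$$N\ge(d+1)^m\Big/\binom{m+d}{d}.$$
*If Eve owns the deepest chosen node, the bound also holds for limit-deterministic automata.*

*Proof.* Deterministic automata can be complemented without adding states. So by duality we may assume that Eve owns the deepest chosen node. Let $C_0\subset\dots\subset C_{d-1}$ be the labels of the chosen nodes, and call $C_p$ *priority* $p$. Eve wins an infinite play over these sets iff the greatest priority seen infinitely often is even.

**Types.** List the priorities as $p_1,\dots,p_d$, first the even ones in decreasing order and then the odd ones in increasing order. For $0<j<d$ put
$$b_j=\begin{cases}p_j-1&\text{if $p_j$ is even and positive,}\\0&\text{if }p_j=0,\\p_j+1&\text{if $p_j$ is odd.}\end{cases}$$
Each $b_j$ is a priority, and in all three cases
$$\max(p_i,b_j)\text{ is even}\iff i\le j.\tag{$*$}$$
Let $j_0$ be the index with $p_{j_0}=0$. Since $d\ge2$, we have $0<j_0<d$.

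A *pattern* assigns a *type* in $\{0,\dots,d\}$ to each of $m$ registers. Permutations of the registers split the patterns into $\binom{m+d}{d}$ orbits. Let $O$ be a largest orbit, let $N=|O|$, and fix $y\in O$. Renaming types preserves the size of an orbit, so we may assume that $y$ uses the type $j_0$.

**The automaton.** The states are the initial state $r$, the registers $q_1,\dots,q_m$, and $s_0,\dots,s_{d-1}$. The state $s_p$ has priority $p$, and all other states have priority $0$. Transitions not listed below are $\mathbf{ff}$.

- Two letters apply a transposition and a cycle to the registers, chosen to generate all permutations. They fix $r$.
- The letter $\alpha$ fixes the registers and sends $r$ to $r\vee\bigwedge_ps_p$.
- The letter $\alpha'$ fixes $r$ and the registers, and sends $s_{p_i}$ to $\bigwedge_{y(k)=i}q_k$.
- The letter $\beta$ sends $r$ to $s_1$. It sends $q_k$ to $\mathbf{ff}$ if $y(k)=0$, to $\mathbf{tt}$ if $y(k)=d$, and to $s_{b_{y(k)}}$ otherwise.
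- The letter $\beta'$ sends every $s_p$ to $r$.

A *round* is a sequence of permutation letters and *offers* $\alpha\alpha'$, followed by $\beta\beta'$. Each offer creates a copy of the pattern $y$, on which the later permutations of the round act. The round is *matched* if one of these copies ends up equal to $y$.

In a round, Eve takes at most one offer. If she takes none, the greatest priority of the round is $1$. If she takes an offer that ends up as $z$, Adam can choose any final register $k$ with $z(k)\ge1$. The play then sees priority $p_{z(k)}$ and undergoes the test of type $y(k)$. His only other choices lead to $\mathbf{tt}$.

**Claim:** A sequence of rounds is accepted iff almost all its rounds are matched.

Suppose that almost all rounds are matched. Eve takes a matching offer whenever there is one, and no offer otherwise. She never reaches $\mathbf{ff}$. By $(*)$, every matched round reaches $\mathbf{tt}$ or has an even greatest priority. So she wins.

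Suppose that infinitely many rounds are unmatched. If Eve takes a matching offer, Adam chooses a register of type $j_0$, and the greatest priority of the round is $0$. If she takes an offer ending as $z\ne y$, he chooses $k$ with $z(k)>y(k)$. Such a $k$ exists because $z$ and $y$ have the same sum. By $(*)$, the round reaches $\mathbf{ff}$ or has an odd greatest priority.

So the play never reaches $\mathbf{tt}$. If it is infinite, the greatest priority of each round is $0$ or odd, and it is odd infinitely often. Adam wins, which proves the claim.

**Counting states.** For each nonempty $A\subseteq O$, choose a word $u_A$ of permutation letters and offers whose copies of $y$ end up as exactly the patterns in $A$. For each $z\in O$, let $v_z$ be a word that permutes $z$ into $y$, followed by $\beta\beta'$. The round $u_Av_z$ is matched iff $z\in A$. From now on we use only rounds of this form.

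Take an equivalent limit-deterministic automaton, and draw matched rounds independently and uniformly at random. Every resulting word is accepted, and there are only countably many finite prefixes. So some state of the deterministic part is reachable by a sequence of rounds and accepts a random continuation with positive probability.

From that state on, the states at the ends of rounds form a finite Markov chain. Almost surely, it enters a bottom strongly connected component and reads every matched round from every state of that component infinitely often. Hence some reachable bottom component has the following property: the set $\Theta$ of all transitions used by matched rounds from its states is accepting.

Fix a state $e$ of this component. Suppose that $u_A$ and $u_{A'}$ lead from $e$ to the same state, and that $z\in A\setminus A'$. The unmatched round $u_{A'}v_z$, read from $e$, then ends in the component and uses only transitions of $\Theta$. Indeed, $u_{A'}$ begins some matched round, and $v_z$ is read as in the matched round $u_Av_z$.

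So some run takes this unmatched round infinitely often, while its set of recurring transitions is exactly $\Theta$. This contradicts the claim. Therefore the $2^N-1$ words $u_A$ lead from $e$ to distinct states. ∎

**Corollary 13.** *Let $S(n)$ be the worst-case number of states of a smallest DPA for an $n$-state alternating automaton with colours on states. For both one-way and two-way automata, as $n\to\infty$:*

1. *For a fixed condition of height $h\ge2$, $\log S(n)$ is $\Omega((h+1)^n/n^h)$ and $O(n(h+1)^n)$.*
2. *For parity conditions with $2\le d\le n$ priorities, $\log\log S(n)=(1+o(1))\,n\log(d+1)$.*
3. *For Rabin or Streett conditions with $1\le k\le n$ pairs, $\log\log S(n)=\Theta(n\log(k+1))$.*
4. *For Muller conditions on the states, $\log\log S(n)=\Theta(n\log n)$.*

*Proof.* The upper bounds follow from Theorem 11 and the values of $h$ and $\ell$ in Section 2.2. The lower bound in (1) is Theorem 12 with $h$ nodes and $m=n-h-1$.

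For (2) and (3), use $d'=\min(h,\lfloor n/\log n\rfloor)$ nodes and $m=n-d'-1$. Then $m=(1-o(1))n$, and $\log\binom{m+d'}{d'}\le d'\log(en/d')=o(n)$. Hence
$$\log N\ge(1-o(1))\,n\log(\min(h,n)+1).$$
Finally, (4) follows from (2) with $d=n$, since a parity condition on the states is a Muller condition on the states. ∎

### 7.2 Nondeterministic automata are already large

**Proposition 14.** *For every $k\ge2$ there is an alternating Streett automaton with colours on states and $O(k)$ states, letters and pairs, such that every equivalent nondeterministic automaton has at least $2^N-1$ states, where $N=\binom k{\lfloor k/2\rfloor}$.*

*Proof.* Here a round lists, with separators, two nonempty families $A$ and $B$ of $\lfloor k/2\rfloor$-element subsets of $\{1,\dots,k\}$. Adam may skip the round or choose a set of $A$. While reading the chosen set, the automaton visits a state $a_i$ for each element $i$. If Adam chooses a set, Eve must choose a set of $B$, which visits states $b_i$ in the same way. The condition requires, for all $i$, that $a_i$ recurs iff $b_i$ recurs. This takes $2k$ Streett pairs.

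If $A\subseteq B$ in almost all rounds, Eve wins by copying Adam. Otherwise some set $I$ lies in $A\setminus B$ in infinitely many rounds. Adam chooses $I$ in these rounds and skips the others. Each answer of Eve contains an element outside $I$, so Adam wins.

Take a sequence of rounds $(A,A)$ in which every nonempty $A$ recurs, and an accepting run of an equivalent nondeterministic automaton. For each $A$, pick a state that occurs infinitely often in the middle of the round $(A,A)$.

Suppose that $A\not\subseteq A'$ receive the same state. Then we can cut out the part of the run from the middle of a round $(A,A)$ to the middle of a later round $(A',A')$. Make infinitely many such cuts, far enough apart to preserve the set of recurring transitions. The result is an accepting run on a word with infinitely many rounds $(A,A')$, which is impossible. So all picked states are distinct. ∎

## 8 Discussion

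The plan of the proof comes from Esparza, Křetínský and Sickert [9]: unfold the specification along the word, wait until its behaviour stabilizes, and check finite advice by safety and recurrence conditions. Their advice describes the true run, and the subformula order justifies it. Our advice lists all solutions of the local equations, including the false ones. Its completeness is checked by counting, which needs no order on the states.

The strategy that cycles through children in Lemma 5 is Zielonka's [26]. The exchange of refutations is close to the trap-depth games of Grinshpun, Phalitnonkiat, Rubin and Tarfulea [10], and to the fixpoint equations over Zielonka trees of Hausmann, Lehaut and Piterman [12]. The order on a branch is the reward order of parity games [24]. Two further observations give our bound. Unlike traps, solutions on a word are finite in number. Moreover, each solution lives on a single branch, so $\ell$ enters $D$ only as a factor. Adding memory to the states would put it in the exponent.

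Backward deterministic runs were studied by Carton and Michel [4] and, for weak alternating automata, by Preugschat and Wilke [19]. Following suffixes until they merge goes back to McNaughton [15]. Related lists appear in Colcombet's algebraic determinization [6] and in the translation of limit-deterministic automata into DPAs [8]. Summaries of excursions are due to Shepherdson [21], and were developed for alternation and games in [13, 25].

Our lower bounds refine the familiar test of whether an item occurs in an earlier list, which underlies double exponential bounds for alternation since [5]. The added ingredient is that priorities let one state carry $d+1$ types. For Büchi conditions, Boker, Kupferman and Rosenberg [2] showed that the base $3$ of [17] is necessary when the target is nondeterministic. Corollary 13 gives the same base, one exponential higher, for deterministic targets.

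Unlike the theorem of [9], our Master Theorem does not give single exponential nondeterministic automata. By Proposition 14, none exist in this generality. Two quantitative questions remain open: the polynomial gap in Corollary 13(1), and the best dependence on $\ell$ when the condition is much larger than the number of states.
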